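# BAND LIMITS AND THE DEPTH OF CLEBSCH–GORDAN NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation-equivariant networks build nonlinear features from Clebsch–Gordan products and discard every component above a fixed angular cutoff. The standard universality theorems let this cutoff grow, which leaves open how deep a network must be when it stays fixed. We determine this depth up to an additive constant. On inputs of band limit $L$, networks that multiply $\nu$ features per layer and never exceed type $L$ are universal at depth $\log_\nu L+O(1)$. At depth below $\log_\nu(2L-1)$ no network is universal, whatever its cutoff, width or scalar nonlinearities. Truncation therefore costs a bounded number of layers. For clouds of $n$ points, one pooling step followed by $\log_\nu n+O(1)$ layers is complete at cutoff $n$, where the existing guarantees for Tensor Field Networks and MACE need a cutoff quadratic in $n$.

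## 1 Introduction

The features of a rotation-equivariant network lie in irreducible representations $V_0,V_1,\dots$ of $SO(3)$, and its main nonlinearity is the Clebsch–Gordan product. This design underlies Fourier-space networks on the sphere (Kondor et al., 2018), Tensor Field Networks (Thomas et al., 2018), and many models of atomic environments (Drautz, 2019; Nigam et al., 2020; Batatia et al., 2022). The product of two features of type $L$ has components of every type up to $2L$. Implementations therefore fix a cutoff and drop everything above it.

Universality proofs avoid this truncation. They show that products span the equivariant polynomials, and they raise the cutoff and the depth with the degree of the polynomial (Bogatskiy et al., 2020; Dym & Maron, 2021; Maennel et al., 2024; Li et al., 2026). Hordan et al. (2026) identify the lack of quantitative control in such results, and they give the first explicit bounds, for point clouds. A bound on polynomial degree does not determine the depth of a truncated network, however. Evaluating a product as a balanced tree passes through high types, and those are the types that truncation removes.

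> *How many layers does a Clebsch–Gordan network need if its cutoff never exceeds the band limit of its input?*

It needs as many as a network with no cutoff, up to an additive constant.

### 1.1 Our Results

A layer in our model forms products of at most $\nu$ features and mixes them linearly, with coefficients that may depend on invariants (Definition 1). The case $\nu=2$ contains the layer of Kondor et al. (2018), and $\nu$ is the correlation order of Batatia et al. (2022).

**Theorem** (Informal version of Theorem 1). *The worst-case depth needed for universality on inputs of band limit $L$ is $\log_\nu L+O(1)$. The upper bound holds at cutoff $L$, and the lower bound holds at every cutoff. The constant is independent of $L$, $\nu$ and the number of input channels.*

The lower bound is a degree count. The upper bound has three parts.

1. *Descent.* Every nonzero feature of type $l\ge2$ has a nonzero self-product of positive type below $3\sqrt l$ (Proposition 2).
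2. *Bridges.* A feature with no axis of continuous symmetry can carry all information in high types down to low types and back (Proposition 3).
3. *Arithmetic around an axis.* When such an axis appears, the network adds and subtracts the frequencies around it, within the cutoff, until it has all multiples of their greatest common divisor (Proposition 4).

Several of these operations can each take about $\log_\nu L$ layers, but their costs are complementary. Bridging down to type $O(j)$ takes $\log_\nu(L/j)$ layers and leaves a problem of depth $\log_\nu j$. Isolating $s$ frequencies takes $\log_\nu s$ layers, after which the arithmetic takes $\log_\nu(L/s)$.

Section 4 shows that polynomial width and generic weights suffice to separate all orbits at this depth. It also treats reflections and point clouds.

### 1.2 Related Work

**Completeness of tensor-product networks.** Descriptors of low body order are incomplete (Pozdnyakov et al., 2020). For $n$ points, Hordan et al. (2026) prove that Tensor Field Networks are complete at cutoff $18n^2-18n+9$, and that a variant of MACE is complete at half that cutoff. They also trade correlation order for logarithmically many rounds of message passing. Corollary 3 obtains a linear cutoff by applying further products after pooling. Its lower bound uses their example.

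**Invariants of band-limited signals.** Invariants of degree three separate generic orbits in many band-limited representations (Edidin & Satriano, 2023; Bendory et al., 2025). Uniform approximation requires separating all orbits, including the symmetric and sparse signals that genericity excludes. Our lower bound is the spherical form of the two-frequency example of Bandeira et al. (2020).

**Anticoherent states.** A vector whose low-type self-products vanish is an anticoherent spin state (Zimba, 2006). Numerical searches suggest that the largest order of anticoherence at spin $l$ is about $2\sqrt l$ (Denis & Martin, 2021). Proposition 2 proves a bound of this order. Its first identity is a spherical analogue of one by Carlen (1991). Combining exact identities to force a low-lying term is the method of Cohn & Elkies (2003) and Hellerman (2011).

**Counting multiplications.** Anonymous (2026, Definition 4) measures the depth of graph networks by a ladder of subspaces in which linear maps are free and each level is one round of products. Definition 2 is the same bookkeeping for Clebsch–Gordan products.

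## 2 Preliminaries and the Tensor-Product Model

Throughout, $G=SO(3)$ and $G_x$ is the stabilizer of $x$. We fix $\nu\ge2$ and write $\log$ for $\log_\nu$. Every $O(1)$ is an absolute constant, and "depth $t$" means depth at most $t$.

**Harmonics as binary forms.** Let $R_N$ be the space of complex forms of degree $N$ in $\xi,\eta$, on which $SU(2)$ acts by substitution. The substitution $\rho:(\xi,\eta)\mapsto(\eta,-\xi)$ represents a half-turn about a horizontal axis. The real irreducible representation of *type* $l$ is
$$V_l=\{f\in R_{2l}:\rho\bar f=f\},$$
where the bar conjugates coefficients. We give it an invariant inner product.

The monomial $e_{l,m}=\xi^{l+m}\eta^{l-m}$ has *weight* $m$: a rotation by $\theta$ about the vertical axis multiplies it by $e^{im\theta}$. Put $J_ze_{l,m}=me_{l,m}$, $J_+=\xi\partial_\eta$ and $J_-=\eta\partial_\xi$. The space $V_l$ is spanned by $z^l$, where $z=i\xi\eta$, and the vectors
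$$Y_{l,m}(\alpha)=(\xi\eta)^{l-m}\big(\alpha\xi^{2m}+(-1)^{l-m}\bar\alpha\eta^{2m}\big)\qquad(1\le m\le l,\ \alpha\in\mathbb C).$$
The half-turn sends $z$ to $-z$ and $Y_{l,m}(\alpha)$ to $Y_{l,m}(\bar\alpha)$.

A nonzero vector of type $l\ge1$ is *zonal* if it is a multiple of a rotation of $z^l$, and *non-zonal* otherwise. The weights of a real vector are symmetric about zero, so every rotation of a non-zonal vector has top weight $w\ge1$. Any point of the projective line can be rotated to $(1,0)$, where the form vanishes to order exactly $l-w$.

**Products.** The transvectant (Olver, 1999) is
$$(u,v)_r=\sum_{k=0}^r(-1)^k\binom rk\,\partial_\xi^{r-k}\partial_\eta^k u\cdot\partial_\xi^k\partial_\eta^{r-k}v .$$
For $u\in V_a$ and $v\in V_b$, the Clebsch–Gordan product is $[u,v]_c=(u,v)_{a+b-c}\in V_c$ when $|a-b|\le c\le a+b$, and zero otherwise. In particular, $[u,v]_{a+b}=uv$, and $[u,u]_c=0$ for odd $c$. For $a=b$, the product $[u,v]_0$ is a nonzero multiple of the inner product. We use four standard facts.

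**(F1)** Every equivariant bilinear map $V_a\times V_b\to V_c$ is a multiple of $[\cdot,\cdot]_c$, also after complexification. Hence permuting $u,v,w$, with their types, changes $\langle[u,v]_c,w\rangle$ by a nonzero constant.

**(F2)** The space $\operatorname{End}(R_{2l})$ is the orthogonal sum of the spaces $E_j=\{[w,\cdot]_l:w\in R_{2j}\}$ for $0\le j\le 2l$. Polynomials of degree at most $r$ in $J_z,J_\pm$ lie in $E_0+\dots+E_r$. Hence $[z^j,\cdot]_l$ is a nonzero multiple of $t_j(J_z)$, where $t_j$ is the orthogonal polynomial of degree $j$ for the uniform measure on $\{-l,\dots,l\}$.

For $1\le k\le l$, the polynomials $t_{2k-2}$ and $t_{2k}$ are consecutive orthogonal polynomials in the variable $m^2$, so they have no common zero. Since $t_2(0)\ne0$, the product $[z^l,z^l]_2$ is a nonzero multiple of $z^2$ for $l\ge1$.

**(F3)** If forms of degree at most $N$ have no common root, their ideal contains every form of degree at least $2N-1$. Indeed, it contains two coprime forms of degree $N$, whose Sylvester matrix is invertible.

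**(F4)** Identify $V_2$ with the traceless symmetric $3\times3$ matrices. Up to scale, $[a,b]_1$ is the commutator and $[a,a]_2$ is the traceless part of $a^2$. The invariants $\operatorname{tr}a^2$ and $\operatorname{tr}a^3$ determine the orbit of $a$.

**The network model.** An input space of *band limit* $L$ is a sum $X=V_{l_1}\oplus\dots\oplus V_{l_r}$ with all $l_i\le L$. Its summands are the *channels*. A *feature* of type $l$ is an equivariant map $X\to V_l$, and features of type 0 are *scalars*.

**Definition 1.** A *coupling* is a bracketed product of at most $\nu$ features, such as $[[u,v]_a,w]_b$, in which no type exceeds the *cutoff*. Single features and the constant 1 count as couplings. A *layer* outputs finitely many linear combinations of couplings of the current features. The coefficients, called *gates*, may be arbitrary continuous functions of the scalar couplings. A *network* applies layers successively, starting from the channels.

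A class of networks is *universal* if it approximates every continuous equivariant map $X\to V_l$ with $l\le L$, uniformly on compact sets. The cutoff is $L$ unless stated otherwise.

**Definition 2.** Let $P_0^l$ be the span of the channels of type $l$, together with 1 if $l=0$. Let $P_{t+1}^l$ be the span of the type-$l$ couplings of elements of $P_t^0,\dots,P_t^L$. Elements of $P_t^l$ are *covariants of depth $t$*. Write $x\sim_t y$ if all elements of $P_t^0$ agree at $x$ and $y$. An input $x$ is *resolved at depth $t$* if:

- **(R1)** $x\sim_t y$ implies $y\in Gx$;
- **(R2)** $\{p(x):p\in P_t^l\}=V_l^{G_x}$ for every $l\le L$.

The spaces $P_t^l$ are finite-dimensional and are computed with constant gates. The inclusion $\subseteq$ in (R2) always holds. Since squared norms are couplings,
$$x\sim_{t+1}y\quad\Longrightarrow\quad\|p(x)\|=\|p(y)\|\ \text{ for all }p\in P_t^l.\tag{1}$$
In particular, a linear relation among covariants of depth $t$ that holds at $x$ then holds at $y$.

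**Proposition 1.** *If every input is resolved at depth $t$, then networks of depth $t+1$ are universal.*

*Proof.* Let $f:X\to V_l$ be continuous and equivariant, and let $\Omega\subseteq X$ be compact and, without loss of generality, invariant. For $x\in\Omega$ we have $f(x)\in V_l^{G_x}$, so (R2) gives $p_x\in P_t^l$ with $p_x(x)=f(x)$. The open invariant sets $\{\|p_x-f\|<\varepsilon\}$ cover $\Omega$.

Let $\mathbf s$ list a basis of $P_t^0$. By (R1) it induces a homeomorphism $\Omega/G\to\mathbf s(\Omega)$. Take a partition of unity $\phi_i$ on $\mathbf s(\Omega)$ subordinate to a finite subcover, and extend it continuously. Then $\sum_i\phi_i(\mathbf s)\,p_{x_i}$ is within $\varepsilon$ of $f$ on $\Omega$. □

**Summaries and bridges.** A *summary* of $x$ is a finite list $F$ of covariants such that $F(y)=F(x)$ implies $y=x$. The channels form a summary, and appending covariants to a summary gives another.

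For $L'\le L''\le L$, a *bridge from $L'$ to $L''$ at $x$* consists of a covariant $a$ of type at most $L'$ and finitely many covariants $p$, each a function of $a$, such that
$$V_l=\sum_p\sum_{k\le L'}[p(x),V_k]_l\qquad(L'<l\le L'').\tag{2}$$
Its depth is the largest depth of these covariants.

**Lemma 1.**

*(a) Let $F$ be a summary of $x$ of depth $\delta$ and types at most $L'$. Suppose $F(x)$, viewed as an input, is resolved at depth $t$ with cutoff $L'$. Then at depth $\delta+t$ the input $x$ satisfies (R1), and it satisfies (R2) for $l\le L'$.*

*(b) Suppose there is a bridge of depth $t$ from $L'$ to $L''$ at $x$. A summary of depth $t$ and types at most $L''$ then yields one of depth $t+1$ and types at most $L'$. If (R2) holds at depth $t$ for $l\le L'$, it holds at depth $t+1$ for $l\le L''$.*

*Proof.* (a) Depths add under composition. So $x\sim_{\delta+t}y$ gives $F(y)=gF(x)$ for some $g\in G$, and hence $g^{-1}y=x$. Also $G_{F(x)}=G_x$, which gives (R2).

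(b) Append $a$ to the summary, and replace each member $f$ of type above $L'$ by all $[p,f]_k$ with $k\le L'$. Suppose the new list agrees at $x$ and $y$. Then $a(y)=a(x)$, so $p(y)=p(x)$ for every $p$. By (F1), $f(y)-f(x)$ is orthogonal to the right side of (2), so it vanishes.

For the last claim, write $v\in V_l^{G_x}$ as in (2) and average over $G_x$. This replaces each vector of $V_k$ by a vector of $V_k^{G_x}$. □

By part (a), we may treat any covariant as an additional channel at the price of its depth.

## 3 The Depth up to an Additive Constant

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all $L\ge1$ and $\nu\ge2$.*

*(a) With cutoff $L$, every input of band limit $L$ is resolved at depth $\log L+C$. Hence networks of cutoff $L$ and depth $\log L+C+1$ are universal.*

*(b) For $L\ge2$, there are two inputs in different orbits of $V_L\oplus V_{L-1}$ on which every scalar output of every network of depth less than $\log(2L-1)$ agrees. This holds for every cutoff, width and choice of gates.*

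We prove (b) now. Sections 3.1 to 3.3 develop the three parts of (a), and Section 3.4 combines them.

*Proof of (b).* Consider the inputs $(u,v)=(Y_{L,L}(\alpha),Y_{L-1,L-1}(\beta))$ with $|\alpha|=|\beta|=1$. On this family, an invariant polynomial of degree $N$ is a combination of terms $\alpha^a\beta^b$ with $a,b\in\mathbb Z$, $|a|+|b|\le N$ and $La+(L-1)b=0$. If $N<2L-1$, only $a=b=0$ occurs.

Induct on $t$ while $\nu^t<2L-1$. On the family, the couplings in layer $t$ agree with equivariant polynomials of degree at most $\nu^t$. The scalar couplings, and hence the gates, are therefore constant there. So the outputs again agree with such polynomials, and the scalar outputs are constant.

The family meets more than one orbit, because the invariant $\langle u^{L-1},v^L\rangle$ is a nonzero multiple of $\operatorname{Re}(\alpha^{L-1}\bar\beta^L)$. □

### 3.1 The Descent

**Proposition 2.** *Let $l\ge2$ and $0\ne f\in V_l$. Then $[f,f]_j\ne0$ for some even $j>0$ with $j(j+1)<9l-3$. In particular, $j<3\sqrt l$.*

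*Proof.* Work in $L^2(S^3)$, where $S^3\subset\mathbb C^2$ is the unit sphere. The derivations
$$D=\bar\eta\,\partial_\xi-\bar\xi\,\partial_\eta,\qquad E=\xi\,\partial_{\bar\eta}-\eta\,\partial_{\bar\xi}$$
are tangent to $S^3$, commute with $SU(2)$, and are mutually adjoint. Their commutator $[E,D]$ multiplies a monomial by its *charge*, the holomorphic degree minus the antiholomorphic degree. If $\varphi$ has charge $n$ and $E\varphi=0$, induction gives
$$ED^k\varphi=k(n-k+1)D^{k-1}\varphi,\qquad\|D^k\varphi\|^2=k(n-k+1)\|D^{k-1}\varphi\|^2.\tag{3}$$
Put $Q=|f|^2$ and $M_k=\|D^kQ\|^2$. We compute $M_k$ in two ways.

*Expansion in harmonics.* The function $Q$ has charge zero, so it descends to $S^2$. Write $Q=\sum_jQ_j$ in spherical harmonics. By (F1), $Q_j\ne0$ implies $[f,f]_j\ne0$, which forces $j$ to be even. Each $Q_j$ has the form $D^j\varphi$ with $\varphi\in R_{2j}$, and different $j$ remain orthogonal under $D$. With $\lambda_j=j(j+1)$ and $q_j=\lambda_j\|Q_j\|^2$, equation (3) gives
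$$M_1=\sum_jq_j,\qquad M_2=\sum_jq_j(\lambda_j-2),\qquad M_3=\sum_jq_j(\lambda_j-2)(\lambda_j-6).\tag{4}$$

*Holomorphic expansion.* Put $N=2l$ and $f_k=D^kf$. Since $D$ kills antiholomorphic functions, $|D^kQ|=|ff_k|$ pointwise, so $M_k=\|ff_k\|^2$. By (3), $E$ kills both
$$u=f^2\qquad\text{and}\qquad h=Nff_2-(N-1)f_1^2,$$
which have charges $2N$ and $2N-4$. The product rule gives
$$2ff_1=Du,\qquad(2N-1)ff_2=\tfrac{N-1}2D^2u+h,\qquad(4N-2)ff_3=\tfrac{N-2}2D^3u+3Dh.$$
In each of the last two identities the summands are orthogonal, because $Eh=0$ and $E^2Dh=0$. Taking norms with (3) yields $M_1=lM_0$ and
$$(2N-1)^2M_2=N(N-1)^2(2N-1)M_0+\|h\|^2,$$
$$4(2N-1)^2M_3=6N(N-1)(N-2)^2(2N-1)M_0+18(N-2)\|h\|^2.$$
Eliminating $\|h\|^2$ and $M_0$ leaves
$$M_3-9(l-1)M_2+6(l-1)(2l-1)M_1=0.$$

*Comparison.* Substituting (4) gives
$$\sum_{j>0}q_j\Big[(\lambda_j-2)\big(\lambda_j-(9l-3)\big)+6(l-1)(2l-1)\Big]=0 .$$
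The form $f$ is nonzero and has a root, so $Q$ is not constant and some $q_j$ is positive. The bracket is positive whenever $\lambda_j\ge9l-3$. Hence $q_j>0$ for some $j$ with $\lambda_j<9l-3$. □

### 3.2 Bridges

**Proposition 3.** *Let $a$ be a covariant of type $d$ and depth $\delta$ such that $f=a(x)$ is non-zonal. Let $j$ be the least positive integer with $[f,f]_j\ne0$. If $4d\le L''\le L$, there is a bridge from $4d$ to $L''$ at $x$ of depth $\delta+\log(L''/j)+O(1)$.*

*Proof.* We first show that the forms $b_i=[f,f]_i$ with $j\le i\le2d$ have no common root. Rotate a given point to $(1,0)$, and let $ce_{d,w}$ be the top-weight term of $f$, so that $w\ge1$. The value of $[f,f]_{2w}$ at $(1,0)$ is its coefficient of weight $2w$, to which only $c^2[e_{d,w},e_{d,w}]_{2w}$ contributes. In this transvectant, of order $2(d-w)$, only the term $k=d-w$ survives, and it is nonzero. Thus $j\le2w\le2d$, and $b_{2w}$ does not vanish at the point.

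The $b_i$ are real and have degree at most $4d$. So (F3) gives $V_l=\sum_ib_iV_{l-i}$ for every $l>4d$. Iterating, $V_l$ is spanned by products of the $b_i$ times vectors of type at most $4d$.

Take as the covariants $p$ all products of the $[a,a]_i$, $j\le i\le 2d$, of total type at most $L''$. Each has at most $L''/j$ factors, and all its subproducts respect the cutoff. A $\nu$-ary tree computes it within the stated depth. □

### 3.3 Inputs with an Axis

A zonal vector preserves weights, so it cannot serve as a bridge. The network must instead add and subtract weights without leaving $[-L,L]$. The following lemma, proved in Appendix A, counts the rounds this takes.

**Lemma 2.** *Let $S\subseteq\{1,\dots,L\}$ have $s\ge1$ elements and greatest common divisor $g$. Put $A_0=S\cup(-S)\cup\{0\}$. Let $A_{t+1}$ consist of the sums of at most $\nu$ elements of $A_t$ whose partial sums all lie in $[-L,L]$. Then $A_t=g\mathbb Z\cap[-L,L]$ for some $t\le\log(L/s)+O(1)$.*

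**Proposition 4.** *For $L\ge2$, an input with a zonal channel is resolved at depth $\log L+O(1)$.*

*Proof.* By (F2), after appending a self-product, rescaling it and rotating, we may assume that $x$ has a channel $x_0=z^2$. Expand the channels of an arbitrary input $y$ as
$$y_i=c_i(y)z^{l_i}+\sum_{m=1}^{l_i}Y_{l_i,m}(\alpha_{i,m}(y)).\tag{5}$$
Let $S$ be the set of $m$ for which some $\alpha_{i,m}(x)\ne0$, and put $s=|S|$. Let $\Sigma$ be the set of inputs $y$ with $y_0=z^2$ for which every $|c_i|$ and $|\alpha_{i,m}|$ has the same value as at $x$. Vertical rotations and $\rho$ preserve $\Sigma$.

*Step 1: isolating weights.* Put $N=\min(s+1,\lfloor L/2\rfloor)$. When $y_0=z^2$, the powers $z^{2k}$ with $k\le N$ are computed at depth $\log(s+1)+O(1)$. By (F2), one further layer applies any real polynomial of degree at most $N$ in $J_z^2$ to a feature. Since $s+1\le4N$, four layers apply any product of at most $s+1$ real linear factors in $J_z^2$.

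Suppose $x\sim_ty$, where $t=\log(s+1)+O(1)$ is large enough. By (F4) we may rotate $y$ so that $y_0=z^2$. The operator $\prod_{m\in S\cup\{0\}}(J_z^2-m^2)$ kills every channel of $x$, so by (1) it kills every channel of $y$. Lagrange polynomials of degree $s$ then isolate the terms of (5), and (1) shows that $y\in\Sigma$. It therefore suffices to work on $\Sigma$, where every term of (5) has now been computed.

*Step 2: changing types.* Direct calculation gives
$$z^{2k}Y_{l,m}(\alpha)=(-1)^kY_{l+2k,m}(\alpha),\qquad[z^2,Y_{l,m}(\alpha)]_{l+1}=4m\,Y_{l+1,m}(\alpha).\tag{6}$$
By (F1), products with the same powers of $z$ perform the reverse moves, up to nonzero real factors. Thus two layers move $Y_{l,m}(\alpha)$ to $Y_{l',m}(\alpha)$, once the even powers of $z$ up to $|l-l'|$ are known.

Each term of (5) supplies the powers it needs. Let $u=Y_{l,m}(\alpha)$ be a term that is nonzero at $x$, and let $2\le2k\le l$. The product $[u,u]_{2k}$ has only the weights $0$ and $\pm2m$. By (F1) and (F2),
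$$(J_z^2-4m^2)[u,u]_{2k}=\gamma\,t_{2k}(m)\,|\alpha|^2z^{2k}\qquad\text{with }\gamma\ne0 .$$
Here $|\alpha|$ is a nonzero constant on $\Sigma$, and $t_{2k}(m)$ and $t_{2k-2}(m)$ are not both zero. So $O(1)$ layers compute $z^{2k}$, either directly or as $z^2\cdot z^{2k-2}$.

Call a function $\alpha:\Sigma\to\mathbb C$ *available at weight $m$*, for $1\le m\le L$, if covariants already computed restrict on $\Sigma$ to $Y_{m,m}(\alpha)$ and, when $m<L$, to $Y_{m+1,m}(\alpha)$. We then also call $\bar\alpha$ available at weight $-m$, and we call 1 available at weight 0. We have shown that every nonzero $\alpha_{i,m}$ is available at weight $m$ at depth $\log(s+1)+O(1)$.

*Step 3: arithmetic.* Let $\alpha$ and $\beta$ be available at positive weights $m$ and $n$. Write $u=Y_{m,m}(\alpha)$ and $u^+=Y_{m+1,m}(\alpha)$, and define $v,v^+$ likewise from $\beta$.

If $m>n$ and $c\in\{m-n,m-n+1\}$, then $[u,v]_c$ is a nonzero real multiple of $Y_{c,m-n}(\alpha\bar\beta)$. Indeed, the order of this transvectant is $r\in\{2n-1,2n\}$. So $(\xi^{2m},\xi^{2n})_r=0$, while $(\xi^{2m},\eta^{2n})_r$ is a positive multiple of $e_{c,m-n}$.

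If $m+n\le L$, then both $u^+$ and $v^+$ have been computed. Put $w=\alpha\bar\beta\xi^{2m}\eta^{2n}+\bar\alpha\beta\xi^{2n}\eta^{2m}$. Expanding gives
$$\begin{aligned}
uv&=Y_{m+n,m+n}(\alpha\beta)+w,\\
(u^+,v)_1&=2n\big(-Y_{m+n,m+n}(\alpha\beta)+(2m+1)w\big),\\
u^+v+uv^+&=2Y_{m+n+1,m+n}(\alpha\beta).
\end{aligned}$$
A linear combination of the first two lines removes $w$. The third line is needed only when $m+n<L$. Carrying each function in two types thus lets us isolate the sum without spending a layer on projection.

Both operations are bilinear and respect the cutoff. One layer can therefore multiply up to $\nu$ available functions whose weights have partial sums in $[-L,L]$. A partial product of weight zero is replaced by 1.

Suppose $s\ge1$, and let $g=\gcd S$. By Lemma 2, a nowhere vanishing function $\beta_k$ becomes available at each weight $kg\le L$, at total depth
$$\log(s+1)+\log(L/s)+O(1)=\log L+O(1).$$
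Each $\beta_k$ is a monomial in the $\alpha_{i,m}$ and their conjugates, so $|\beta_k|$ is constant on $\Sigma$. All even powers of $z$ up to $L$ are computed by the same depth. If $s=0$, there are no $\beta_k$, and the references to them below are omitted.

*Step 4: (R1).* Consider the functions
$$\beta_k\beta_1\bar\beta_{k+1}\quad((k+1)g\le L),\qquad\alpha_{i,m}\bar\beta_{m/g}\quad(\alpha_{i,m}(x)\ne0).\tag{7}$$
After one more layer, each has the form $\alpha\bar\beta$ with $\alpha,\beta$ available at the same weight. For the corresponding $u,v$, the products $[u,v]_0$ and $[u,v]_1$ are nonzero multiples of $\operatorname{Re}(\alpha\bar\beta)$ and $\operatorname{Im}(\alpha\bar\beta)z$. Similarly, coupling $c_iz^{l_i}$ with $z^{2\lfloor l_i/2\rfloor}$ gives $c_i$ for even $l_i$ and $c_iz$ for odd $l_i$.

Call the scalars so obtained the *even numbers*, and the coefficients of $z$ the *odd numbers*. Vertical rotations fix all of them, and $\rho$ negates exactly the odd ones. The product of two odd numbers is a scalar of the next layer.

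Let $y\in\Sigma$ agree with $x$ on all these scalars. The odd numbers then agree up to a common sign, so after applying $\rho$ to $y$ if necessary, all the numbers agree. A vertical rotation of $y$ makes $\beta_1$ agree as well. By (7), all $\beta_k$ agree, and then so do all $\alpha_{i,m}$. Hence $y=x$.

*Step 5: (R2).* Rotate $x$ vertically so that $\beta_1(x)>0$. The moves (6) produce $Y_{l,kg}(\beta_k(x))$ for all $kg\le l\le L$, and we have $z^l$ for even $l$. Let $H\subseteq G_x$ be the group of vertical rotations of order dividing $g$, or of all vertical rotations if $s=0$.

If some odd number is nonzero at $x$, we obtain $z$, and hence its odd powers. Since $[z,Y_{l,m}(\alpha)]_l=-2mY_{l,m}(i\alpha)$, we obtain all of $V_l^H\supseteq V_l^{G_x}$.

Otherwise (7) shows inductively that all $\beta_k(x)$ and $\alpha_{i,m}(x)$ are real, and $c_i(x)=0$ for odd $l_i$. So $\rho\in G_x$. The vectors already produced span the subspace fixed by $H$ and $\rho$, which contains $V_l^{G_x}$. □

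### 3.4 The Upper Bound

We need one base case, which we use only for $L\le144$. It is proved in Appendix B from Propositions 2 and 4.

**Proposition 5.** *For every $L$ there is a finite $\tau(L)$, independent of $X$ and $\nu$, such that every input of band limit $L$ is resolved at depth $\tau(L)$.*

Call a nonzero vector of type between 1 and 9 an *anchor*.

**Proposition 6.** *An input with an anchor among its channels is resolved at depth $\log L+O(1)$.*

*Proof.* By Propositions 4 and 5, we may assume that $L>36$ and that the anchor is non-zonal, of type $d\le9$. Proposition 3 gives a bridge from $4d$ to $L$ of depth $\log L+O(1)$. Lemma 1(b) turns it into a summary of types at most $4d\le36$, whose value Proposition 5 resolves at depth $O(1)$. Now apply Lemma 1(a), and use Lemma 1(b) again to extend (R2) to all types. □

It remains to find an anchor without adding the length of the descent to the depth. We do so by building two bridges while the descent runs.

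*Proof of Theorem 1(a).* Assume $L\ge144$. If all channels of positive type vanish at $x$, then $x$ is resolved at depth 1 by (1). By Propositions 4 and 6, we may also assume that no covariant of depth 2 takes a zonal value or an anchor at $x$.

Proposition 2 gives a covariant $a$ of depth 1 and positive type $d<3\sqrt L$ with $a(x)\ne0$. Let $j$ be the least positive integer for which $b=[a,a]_j$ is nonzero at $x$. Both $a(x)$ and $b(x)$ are non-zonal, and $d>9$. So
$$j<3\sqrt d<d,\qquad 4d\le L.$$
Compute the following three objects in parallel.

1. A bridge from $4d$ to $L$ built from $a$. By Proposition 3, its depth is $\log(L/j)+O(1)$.
2. A bridge from $4j$ to $4d$ built from $b$. Its depth is $\log d+O(1)$.
3. An anchor, obtained from $b$ by repeated use of Proposition 2. Each self-product lowers any type above 9 and at least halves any type above 36, so $\log_2j+O(1)$ of them suffice. One layer performs $\lfloor\log_2\nu\rfloor\ge\frac12\log_2\nu$ successive self-products. The depth is therefore $2\log j+O(1)$.

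Both $dj$ and $j^3$ are $O(L^{3/4})$, so all three depths are at most $\log(L/j)+O(1)$.

Applying Lemma 1(b) twice and appending the anchor gives a summary of depth $\log(L/j)+O(1)$ and types at most $4j$. Proposition 6, with cutoff $4j$, resolves its value at depth $\log j+O(1)$. By Lemma 1(a), at depth
$$\log(L/j)+\log j+O(1)=\log L+O(1)$$
the input satisfies (R1), and it satisfies (R2) for types up to $4j$. Two more applications of Lemma 1(b) extend (R2) to all types up to $L$. Universality follows from Proposition 1. □

## 4 Consequences for Architectures

**Width and random weights.** The proof chooses its covariants according to the input. A single network of polynomial width nevertheless separates all orbits.

**Corollary 1.** *Let $N=\dim X$. There is an architecture with constant gates, cutoff $L$, depth $\log L+O(1)$ and $(2N+1)(4L+2)$ features of each type per layer that separates all orbits for almost every choice of weights.*

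*Proof.* Fix $x,y$ in different orbits. The pairs $(p(x),p(y))$ with $p\in P_t^l$ form a space of dimension at most $4L+2$. By multilinearity, couplings of bases of these spaces span the corresponding spaces at depth $t+1$. So some network with $4L+2$ features of each type separates $x$ from $y$.

The scalar output $\sigma(\cdot;w)$ of this architecture is polynomial in its weights $w\in\mathbb R^W$. Hence $\sigma(x;w)=\sigma(y;w)$ defines a set of dimension at most $W-1$.

Run $2N+1$ copies in parallel, and use the dimension count of Dym & Gortler (2022). The tuples $(x,y,w_1,\dots,w_{2N+1})$ for which $y\notin Gx$ and no copy separates $x$ from $y$ form a semialgebraic set of dimension at most
$$2N+(2N+1)(W-1)<(2N+1)W.$$
Its projection to the weights has measure zero. □

**Reflections.** In an $O(3)$ network, every feature also has a parity under the inversion $\iota$, and products multiply parities.

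**Corollary 2.** *Theorem 1(a) holds for $O(3)$, with one more layer, when features of both parities are allowed.*

*Proof.* Every $SO(3)$ covariant is the sum of an even and an odd covariant of the same depth. If the even scalars and all products of two odd scalars agree at $x$ and $y$, then all scalars agree at $x$ and at one of $y,\iota y$. This gives (R1).

For (R2), let $v$ be fixed by the $O(3)$ stabilizer of $x$. Write $v=p(x)+p'(x)$, where $p$ has the parity of $v$ and $p'$ has the other parity. If the stabilizer contains an improper element, then $p'(x)=v-p(x)$ is fixed by that element under both parities, so it is zero. Otherwise $\iota x\notin Gx$, so some odd scalar $q$ is nonzero at $x$. Then $p+qp'/q(x)$ has the required parity and value. □

**Point clouds.** A *pooled network* takes as channels finitely many sums $\sum_i\phi(|r_i|)\mathcal Y_l(r_i)$ over the points $r_1,\dots,r_n\in\mathbb R^3$. Here $\mathcal Y_l:\mathbb R^3\to V_l$ is the solid harmonic and $l$ is at most the cutoff. The network is *complete* if its scalar outputs separate all clouds up to rotation and relabeling. Centering the cloud first accounts for translations.

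**Corollary 3.** *Some pooled network of cutoff $n$, depth $\log n+O(1)$ and width polynomial in $n$ is complete. Conversely, let $n\ge7$ and $p=\lfloor(n-1)/2\rfloor$. A complete pooled network of cutoff $L$ and depth $t$ satisfies $L\ge p$ and $L\nu^t\ge p(p+1)$.*

Thus the least complete cutoff is $\Theta(n)$, and at cutoff $n$ the least depth is $\log n+O(1)$.

*Proof.* The channels $\sum_i|r_i|^{2k}\mathcal Y_l(r_i)$ with $2k+l\le n$ determine the first $n$ power sums of every linear projection of the cloud. They therefore determine each projected multiset, and so the cloud itself. Apply Corollary 1.

For the converse, we use the example of Hordan et al. (2026). Take a regular $p$-gon of radius 1 and a regular $(p+1)$-gon of radius 2, both centered at the origin in the horizontal plane. Put any remaining point at the origin, and rotate the first polygon by $\theta$. These clouds are not all congruent.

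The channels are trigonometric polynomials in $\theta$ of degree at most $L$ and period $2\pi/p$, so they are constant if $L<p$. Every invariant has both periods $2\pi/p$ and $2\pi/(p+1)$, and hence period $2\pi/(p(p+1))$. While $L\nu^t<p(p+1)$, the induction of Theorem 1(b) shows that the features of layer $t$ have trigonometric degree at most $L\nu^t$ and that its scalars are constant. □

## 5 Conclusion

A Clebsch–Gordan network needs $\log_\nu L+O(1)$ layers to be universal on inputs of band limit $L$, and it reaches this depth at the smallest cutoff that holds its input. Raising the cutoff saves a bounded number of layers in the worst case. Raising the correlation order changes the base of the logarithm.

We have not optimized the additive constant, so the theorem describes how depth scales and does not prescribe a depth for small $L$. It also gives no quantitative margin of separation, and it does not cover message passing between several sites.

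## References

Anonymous. Walk counts and the depth of graph neural networks. Submission to ICLR 2027, 2026.

A. S. Bandeira, J. Niles-Weed, and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2020.

I. Batatia, D. P. Kovács, G. Simm, C. Ortner, and G. Csányi. MACE: Higher order equivariant message passing neural networks for fast and accurate force fields. *NeurIPS*, 2022.

T. Bendory, D. Edidin, J. Katz, and S. Kreymer. Orbit recovery for spherical functions. arXiv:2508.02674, 2025.

A. Bogatskiy, B. Anderson, J. Offermann, M. Roussi, D. Miller, and R. Kondor. Lorentz group equivariant neural network for particle physics. *ICML*, 2020.

E. Carlen. Some integral identities and inequalities for entire functions and their application to the coherent state transform. *Journal of Functional Analysis*, 1991.

H. Cohn and N. Elkies. New upper bounds on sphere packings I. *Annals of Mathematics*, 2003.

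J. Denis and J. Martin. Extreme depolarization for any spin. arXiv:2106.11680, 2021.

R. Drautz. Atomic cluster expansion for accurate and transferable interatomic potentials. *Physical Review B*, 2019.

N. Dym and S. J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956, 2022.

N. Dym and H. Maron. On the universality of rotation equivariant point cloud networks. *ICLR*, 2021.

D. Edidin and M. Satriano. Orbit recovery for band-limited functions. arXiv:2306.00155, 2023.

S. Hellerman. A universal inequality for CFT and quantum gravity. *Journal of High Energy Physics*, 2011.

S. Hordan, H. Derksen, M. Petrache, and N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.

R. Kondor, Z. Lin, and S. Trivedi. Clebsch–Gordan nets: a fully Fourier space spherical convolutional neural network. *NeurIPS*, 2018.

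T. Li, W. Li, A. Peng, J. Xue, L. Zhang, D. Zhang, and H. Wang. DPA4: Pushing the accuracy-cost frontier of interatomic potentials with EMFA SO(2) convolution. arXiv:2606.02419, 2026.

H. Maennel, O. T. Unke, and K.-R. Müller. Complete and efficient covariants for 3D point configurations with application to learning molecular quantum properties. arXiv:2409.02730, 2024.

B. Meyer. On the symmetries of spherical harmonics. *Canadian Journal of Mathematics*, 1954.

J. Nigam, S. Pozdnyakov, and M. Ceriotti. Recursive evaluation and iterative contraction of N-body equivariant features. *Journal of Chemical Physics*, 2020.

M. Olive, B. Kolev, R. Desmorat, and B. Desmorat. Characterization of the symmetry class of an elasticity tensor using polynomial covariants. *Mathematics and Mechanics of Solids*, 2022.

P. J. Olver. *Classical Invariant Theory*. Cambridge University Press, 1999.

S. Pozdnyakov, M. Willatt, A. Bartók, C. Ortner, G. Csányi, and M. Ceriotti. Incompleteness of atomic structure representations. *Physical Review Letters*, 2020.

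N. Thomas, T. Smidt, S. Kearnes, L. Yang, L. Li, K. Kohlhoff, and P. Riley. Tensor field networks. arXiv:1802.08219, 2018.

J. Zimba. "Anticoherent" spin states via the Majorana representation. *Electronic Journal of Theoretical Physics*, 2006.

## A Sums Inside a Window

*Proof of Lemma 2.* Clearly $A_t\subseteq g\mathbb Z\cap[-L,L]$. Fix $n$ in the latter set.

*A short sum.* Let $M=\max S\ge s$. Modulo $M$, the set $A_0$ is a symmetric generating set of $g\mathbb Z/M\mathbb Z$ that contains 0 and has at least $s$ elements. Along a shortest path in its Cayley graph, the balls of radius one around every third vertex are disjoint. So the diameter is less than $3M/s$.

Thus $n$ differs by a multiple of $M$ from a sum of $h_1\le3M/s$ elements of $A_0$. At most $h_1+L/M$ copies of $\pm M$ correct the difference. Hence $n$ is a sum of at most $7L/s$ elements of $A_0$.

*Splitting a sum.* Call a list of integers in $[-L,L]$ *admissible* if its sum lies in $[-L,L]$. We claim that for $1\le p\le h-2$, an admissible list of length $h$ splits into two admissible lists, one of which has length $p$ or $p+1$.

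Let $\sigma$ be the sum of the list. The interval $I=[-L,L]\cap[\sigma-L,\sigma+L]$ has length at least $L$ and contains $p\sigma/h$. Arrange the list in a cycle. Its windows of length $p$ have average sum $p\sigma/h$, so either one has its sum in $I$, or there are windows with sums on both sides of $I$. In the second case, move from one to another by alternately appending and deleting a term. Each step changes the sum by at most $L$, so some intermediate window has its sum in $I$. This window and its complement are admissible.

*Counting rounds.* Take $p=\lceil h/\nu\rceil$, and split off lists until at most $p+1$ terms remain. This gives at most $\nu$ admissible lists, each of length at most $h/\nu+2$. Taken in reverse order, their sums have all partial sums in $[-L,L]$, since these are the sums of the successive remainders.

After $\lceil\log(7L/s)\rceil$ levels of this recursion, every list has at most five terms. An admissible list with at least two terms contains two whose sum lies in $[-L,L]$: take two of opposite signs, or any two if there is no such pair. Merging pairs repeatedly puts the sum of each short list in $A_4$. Therefore $n\in A_t$ for $t=\lceil\log(7L/s)\rceil+4$. □

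## B Bounded Cutoffs in Full

This appendix proves Proposition 5. We first lower the cutoff by one using any non-zonal vector of smaller type. We then classify the inputs for which no such vector appears.

### B.1 Lowering the Cutoff by One

**Lemma B.1.** *If $f\in V_d$ is non-zonal and $l>d$, then $V_l=\sum_{k<l}[f,V_k]_l$.*

*Proof.* Every root of $f$ has multiplicity at most $d-1$. By Euler's identity, the partial derivatives of $f$ of order $d-1$ therefore have no common root. They have degree $d+1$, and $2l\ge2d+1$. So (F3) shows that the map
$$R_{d-1}\otimes R_{2l-d-1}\to R_{2l},\qquad p\otimes q\mapsto(f,p)_{d-1}\,q$$
is onto. Its domain decomposes as $\bigoplus_{k=l-d}^{l-1}R_{2k}$. The map is bilinear and equivariant in $f$ and $p\otimes q$ jointly, so by (F1) it is a multiple of $[f,\cdot]_l$ on each summand. Taking real parts gives the claim. □

### B.2 The Polyhedral Harmonics

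The case $l=4$ of the next lemma is known in elasticity theory (Olive et al., 2022). We prove all three cases directly.

**Lemma B.2.** *Let $l\in\{3,4,6\}$. Up to rotation and real scaling, there is at most one nonzero $f\in V_l$ with $[f,f]_j=0$ for all $0<j<l$. For $l=3$, the vector $-f$ is a rotation of $f$.*

*Proof.* Let $c_m$ be the coefficients of $f$ in the orthonormal basis obtained by rescaling the $e_{l,m}$. Then $c_{-m}=(-1)^{l-m}\bar c_m$, and $J_+$ raises weight $m$ with coefficient $\sqrt{(l-m)(l+m+1)}$. Rotate a root of $f$ to $(1,0)$, so that $c_{\pm l}=0$. By (F1) and (F2), every polynomial $T$ of degree less than $l$ in $J_z,J_\pm$ satisfies
$$\langle f,Tf\rangle=\|f\|^2\operatorname{tr}T/(2l+1).$$

*Type 3.* The mean of $m^2$ over $\{-3,\dots,3\}$ is 4, so $\sum_m(4-m^2)|c_m|^2=0$. Only $c_{\pm2}$ can be nonzero, and a vertical rotation sets the phase of $c_2$ freely.

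*Type 6.* The means of $m^2$ and $m^4$ are 14 and 350, so $\sum_mm^2(25-m^2)|c_m|^2=0$. Only $c_0$ and $c_{\pm5}$ can be nonzero. The equation $50|c_5|^2=14\|f\|^2$ fixes the ratio of their moduli. Real scaling sets $c_0$, and a vertical rotation sets the phase of $c_5$.

*Type 4.* The choices $T=J_z^2$, $J_+(2J_z+1)$ and $J_+^2$ give
$$\begin{aligned}
7|c_3|^2&=10c_0^2+17|c_1|^2+8|c_2|^2,\\
0&=\sqrt{10}\,\bar c_1c_0+9\bar c_2c_1+5\sqrt7\,\bar c_3c_2,\\
0&=-5\bar c_1^{\,2}+3\sqrt{10}\,\bar c_2c_0+3\sqrt7\,\bar c_3c_1 .
\end{aligned}$$
The first equation shows that $c_3\ne0$. Scale so that $\sqrt7|c_3|=1$, which gives $\sqrt{10}|c_0|\le1$ and $|c_1|<1/4$. The second equation then gives $|c_2|\le\frac4{11}|c_1|$, and the third gives $|c_1|\le\frac{12}7|c_2|$. Since $48/77<1$, we have $c_1=c_2=0$. The first equation fixes $|c_3/c_0|$, and we finish as for type 6. □

**Lemma B.3.** *Let $L\ge2$, and let $W\subseteq V_L$ be a subspace with $[W,W]_j=0$ for $0<j<L$. Suppose $W$ contains a non-zonal vector $f$ and also $[f,f]_L$. Then:*

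*(i) $W=\operatorname{span}(f,[f,f]_L)=V_L^{G_f}$, and $V_l^{G_f}=0$ for $0<l<L$.*

*(ii) If $f'\in V_L$ satisfies $[f',f']_j=0$ for $0<j<L$, $\|f'\|=\|f\|$ and $\langle[f',f']_L,f'\rangle=\langle[f,f]_L,f\rangle$, then $f'\in Gf$.*

*Proof.* For $L=5$ and for $L\ge7$, an even $j$ with $j(j+1)<9L-3$ is less than $L$. So Proposition 2 forces $L\in\{2,3,4,6\}$.

Let $L=2$. The matrix $f$ has three distinct eigenvalues and commutes with $W$. So $W$ consists of the traceless matrices that are diagonal in its eigenbasis, and these are spanned by $f$ and $[f,f]_2$. The group $G_f$ is generated by the half-turns about the eigenvectors. It fixes exactly these matrices and no nonzero vector of type 1. Part (ii) is (F4).

Let $L\in\{3,4,6\}$. Suppose $v\in W$ is orthogonal to $f$ and has the same norm. By Lemma B.2, the circle $f\cos\theta+v\sin\theta$ lies in $Gf\cup(-Gf)$, which is one compact orbit or two disjoint ones. So $v$ is tangent to $Gf$, that is, $v=[w,f]_L$ for some $w\in V_1$. By (F1), $\|v\|^2$ is a multiple of $\langle w,[f,v]_1\rangle=0$, a contradiction. Hence $W=\mathbb Rf$.

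For the tetrahedral, octahedral and icosahedral rotation groups, the least positive type with a nonzero fixed vector is 3, 4 and 6 respectively, and the fixed space in that type is a line (Meyer, 1954). The self-products of such a vector in lower positive types are also fixed, so they vanish. By Lemma B.2, $f$ is a multiple of a rotation of this vector. This proves (i).

Lemma B.2 also gives $f'\in\pm Gf$, which proves (ii) for $L=3$. For $L=4$ and $L=6$, Proposition 2 gives $[f,f]_L\ne0$. This vector is a multiple of $f$, so the cubic invariant is nonzero and determines the sign. □

### B.3 Proof of Proposition 5

It suffices to take $\nu=2$. We induct on $L$, the case $L=0$ being trivial. For $L=1$, dot products and triple products determine a list of vectors up to rotation, and the vectors and their cross products span $V_1^{G_x}$. Let $L\ge2$, and consider the values at $x$ of the covariants of depth 2.

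If one of these values is zonal, append it as a channel and apply Proposition 4.

If one is non-zonal of type less than $L$, Lemma B.1 makes it a bridge from $L-1$ to $L$. Lemma 1 and the induction hypothesis then resolve $x$ at depth $\tau(L-1)+O(1)$.

Otherwise all these values vanish in types $1,\dots,L-1$. If the channels of type $L$ vanish too, $x$ is resolved at depth 1. If not, choose a channel $a$ of type $L$ with $f=a(x)\ne0$, and apply Lemma B.3 to $W=\{p(x):p\in P_1^L\}$.

By part (i), every channel of type $L$ is, at $x$, a linear combination of $a$ and $[a,a]_L$. So $G_x=G_f$, and (R2) holds at depth 1.

Finally, suppose $x\sim_2y$. By (1) and part (ii), we may rotate $y$ so that $a(y)=f$. By (1) again, the channels of type $L$ satisfy the same linear relations at $y$ as at $x$, and the channels of types $1,\dots,L-1$ vanish at $y$. The scalar channels agree as well. Hence $y=x$, which proves (R1). □
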